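# ON INVARIANCE PRINCIPLES FOR LEAST SQUARES IDENTIFICATION OF FUNCTION-VALUED COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares identification of a periodic function of $d$ variables in a nonlinear model, under a bound on its derivatives of order $\beta$. We assume that the true coefficient is smooth, identifiable and strictly admissible, that the information operator is elliptic of order $-2\kappa<0$, that $\beta$ exceeds an explicit threshold, that the design is well distributed, and that the noise has four moments. Averages of the estimate over shrinking windows of width $r_n$ then obey a Gaussian invariance principle, for all test functions, if and only if $nr_n^{2\beta+2\kappa+d}\to\infty$. Near each point, the error satisfies a functional law of the iterated logarithm whose limit set retains the constraint. The uniform error is almost surely asymptotic to a deterministic sequence. This gives the number of observations needed for a prescribed accuracy, constant included. The results cover the recovery of a diffusion coefficient from sufficiently exciting transient data when $\beta\geqslant 2d+3$.

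**Key words:** identification, nonlinear inverse problem, constrained least squares, invariance principle, law of the iterated logarithm.

**1. Introduction.** The unknown in a distributed system is usually a function. The output least squares method (Banks and Kunisch, 1989) fits it to the data over a compact admissible set, typically given by bounds on the function and its derivatives. We keep two problems of this kind in view. In both, $y$ ranges over the torus $\mathbb T=\mathbf R^d/\mathbf Z^d$, and the state $u$ is measured with noise at finitely many points $(t,y)$.

EXAMPLE 1. A substance spreads through a heterogeneous medium according to
$$u_t=\nabla\cdot(q\nabla u)+F,\qquad u(0,\cdot)=u_0 .$$
The source $F$ and the initial state are known, and the diffusivity $q(y)$ is sought.

EXAMPLE 2. For $d=1$, consider the transport model
$$u_t=(qu)_y+(\mathcal Du)_{yy},\qquad u(0,\cdot)=u_0,$$
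with known $\mathcal D(y)>0$ and unknown convection coefficient $q(y)$. This is a periodic version of the first example of Yin and Fitzpatrick (1992).

Yin and Fitzpatrick wanted to know how much data a given accuracy requires. To that end they developed weak and strong invariance principles for a finite-dimensional parameter. Their argument uses two facts: the estimate is eventually an interior point, and the Hessian has a bounded inverse. Neither is available when the parameter is a function.

We answer their question for a function-valued parameter, under assumptions (A1)–(A5) below. The main restrictions are a periodic domain, a smooth and strictly admissible true coefficient $q^*$, an elliptic information operator of order $-2\kappa<0$, and a sufficiently high order $\beta$ of the derivative bound. Put $s=\beta+\kappa$. For the unmodified least squares estimate $q_n$ we prove the following.

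1. The Gaussian invariance principle holds at every spatial scale much larger than $n^{-1/(2s+d)}$, and fails at that scale (Theorem 4.3). For fixed test functions there is also a strong approximation (Theorem 5.1).
2. Near each point the error obeys a functional law of the iterated logarithm. Its limit set is Strassen's ellipsoid intersected with the constraint (Theorem 5.3).
3. With probability one, the last $n$ for which $\|q_n-q^*\|_\infty>\delta$ is asymptotic, as $\delta\to0$, to
$$\frac{2d\sigma^2}{\beta\,\Phi}\;\delta^{-(2s+d)/\beta}\log\frac1\delta .$$
Here $\sigma^2$ is the noise variance and $\Phi$ is the value of a deterministic variational problem (Theorem 5.4 and Corollary 5.5).

For nonlinear inverse problems, Nickl, van de Geer and Wang (2020) obtained rates in integrated norms for penalized least squares. Koers, Szabó and van der Vaart (2024) obtained optimal rates by reduction to a linear problem. Gaussian limits of posterior distributions, tested against smooth functions at a fixed scale, are due to Nickl (2020) and Monard, Nickl and Paternain (2021). As in those two papers, inversion of the information operator is central here. To our knowledge, neither the exact range of Gaussian scales nor exact almost sure pointwise or uniform errors were known for least squares in a nonlinear ill-posed problem.

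More is known when the function is observed directly. Local perturbations give local and uniform rates for Lipschitz least squares (Schmidt-Hieber and Zamolodtchikov, 2022; arXiv:2612.09358). Dümbgen, Wellner and Wolff (2016) derived a law of the iterated logarithm for the Grenander estimator from a functional law for the local noise, a strategy we also follow. Variational problems like the one defining $\Phi$ govern the minimax constants of Korostelev (1993) and Donoho (1994). The observation that strict admissibility of the truth makes the score nearly vanish appears, in global form, in Nickl (2007).

Our main step localizes that observation for a nonlocal model. If $N$ is the information operator, we perturb $q_n$ in the direction $-N^{-1/2}\chi N^{1/2}(q_n-q^*)$, where $\chi$ is a weight with polynomial tails. A commutator estimate shows that this direction is admissible.

Section 2 states the assumptions, checks them for the examples, and reduces the problem to a variational inequality. Section 3 contains the localization. Sections 4 and 5 give the weak and the strong limit theorems.

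The letters $K$ and $c$ denote positive constants that may vary, and "w.p.1" means with probability one. We write $\|\cdot\|_t$ for the norm of $H^t=H^t(\mathbb T)$, $\|\cdot\|$ for that of $L^2(\mathbf R^d)$, and $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing. The distance on $\mathbb T$ is $|y-y'|$, and $B_\rho$ is the centered ball of radius $\rho$ in $\mathbf R^d$. For compactly supported $\phi$ on $\mathbf R^d$, $\phi_{y,r}$ is the periodization of $\phi((\cdot-y)/r)$.

**2. The least squares problem.** At deterministic settings $x_k$ in a compact metric space $X$ we observe
$$Y_k=f(x_k,q^*)+\varepsilon_k .\tag{2.1}$$
For an integer $\beta$ and constants $q_-<q_+$ and $M>0$, let
$$Q_{ad}=\{q\in W^{\beta,\infty}(\mathbb T):\ q_-\leqslant q\leqslant q_+,\ |D^\beta q|\leqslant M\},\tag{2.2}$$
where $|D^\beta q|$ is the Euclidean norm of the array of derivatives of order $\beta$. The estimate $q_n$ is any measurable minimizer over $Q_{ad}$ of $\sum_{k\leqslant n}(Y_k-f(x_k,q))^2$. The following conditions are in force throughout.

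(A1) The $\varepsilon_k$ are i.i.d., with mean $0$, variance $\sigma^2>0$ and finite fourth moment.

(A2) There is a separable Hilbert space $\mathcal E$, continuously embedded in $C(X)$, with $\|uv\|_{\mathcal E}\leqslant K\|u\|_{\mathcal E}\|v\|_{\mathcal E}$. For some $\ell>d/2$, the map $q\mapsto f(q)=f(\cdot,q)$ is $C^2$ from an $H^\ell$-neighborhood of $Q_{ad}$ into $\mathcal E$.

(A3) For some probability measure $\mu$, the measures $\mu_n=n^{-1}\sum_{k\leqslant n}\delta_{x_k}$ satisfy $\|\mu_n-\mu\|_{\mathcal E^*}\leqslant n^{-1/2+o(1)}$.

(A4) The function $q^*$ is $C^\infty$ and satisfies the inequalities in (2.2) strictly. No other $q\in Q_{ad}$ has $f(q)=f(q^*)$ $\mu$-a.e. With $A=f'(q^*)$, the information operator $N$ defined by
$$\langle Ng_1,g_2\rangle=\int_X Ag_1\,Ag_2\,d\mu$$
is an injective classical pseudodifferential operator of order $-2\kappa<0$, with principal symbol $I(y,\omega)>0$ for $\omega\ne0$.

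(A5) $\beta>3\ell+2\kappa+d/2$.

REMARK: Doob's inequality on dyadic blocks shows that a sum of $n$ independent centered Hilbert space variables with bounded second moments has norm at most $n^{1/2+o(1)}$ w.p.1. Thus almost every i.i.d. sample from $\mu$ satisfies (A3). Unlike Yin and Fitzpatrick, we take the model to be correctly specified and exactly computed.

**Proposition 2.1.** *In Examples 1 and 2, let the known data be smooth, let $q^*$ be smooth and strictly admissible, with state $u^*$, and let $\beta\geqslant2d+3$. Let $\mu$ have a smooth positive density $p$ on $X=[t_0,t_1]\times\mathbb T$, where $t_0>0$. In Example 1, assume that $q_->0$ and that*
$$\Sigma(y)=\int_{t_0}^{t_1}\nabla u^*(\nabla u^*)^{\top}p\,dt$$
*is positive definite for every $y$. In Example 2, assume that $u_0>0$ and that $u^*$ is not stationary on $X$. Then* (A2), (A4) *and* (A5) *hold with $\kappa=1$ and, respectively,*
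$$I(y,\omega)=\frac{\omega^\top\Sigma(y)\,\omega}{q^*(y)^2|\omega|^4},\qquad I(y,\omega)=\frac{\int_{t_0}^{t_1}(u^*)^2p\,dt}{\mathcal D(y)^2\omega^2}.$$

*Proof.* Choose $\ell>d/2$ close enough to $d/2$ for (A5) to hold, and let $\mathcal E=H^1((t_0,t_1);H^\ell)$. Write the equation as $u_t=\mathcal L_qu+F$, with $F=0$ in Example 2. For $q\in Q_{ad}$, the map $u\mapsto(u_t-\mathcal L_qu,u(0))$ is an isomorphism from
$$\mathcal X=L^2((0,t_1);H^{\ell+1})\cap H^1((0,t_1);H^{\ell-1})$$
onto $L^2((0,t_1);H^{\ell-1})\times H^\ell$, by the energy method (Lions and Magenes, 1972, Ch. 3). Since $H^\ell$ is an algebra, this map is a continuous affine function of $q\in H^\ell$. Hence $u\in\mathcal X$ is analytic in $q$ near $Q_{ad}$. So is $tu_t$, which solves the same equation with source $u_t+tF_t$ and zero initial value. This gives (A2).

Put $\mathcal L=\mathcal L_{q^*}$, and let $C(t)g$ be $\nabla\cdot(g\nabla u^*(t))$ or $(gu^*(t))_y$, respectively. Then $A(t)=\int_0^te^{(t-\tau)\mathcal L}C(\tau)\,d\tau$. Let $\mathcal P$ be a parametrix of $\mathcal L$. Integration by parts gives, modulo smoothing operators and uniformly for $t\in[t_0,t_1]$,
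$$A(t)\equiv-\sum_{j<J}\mathcal P^{j+1}C^{(j)}(t)+\int_0^te^{(t-\tau)\mathcal L}\mathcal P^JC^{(J)}(\tau)\,d\tau .$$
The last term gains $2J-1$ derivatives on every Sobolev space, and $J$ is arbitrary. So $A(t)$ is classical of order $-1$, with the principal symbol of $-\mathcal PC(t)$. Hence $N=\int A(t)^*pA(t)\,dt$ has the stated symbol.

Suppose that $f(q^*+g)=f(q^*)$, or that $Ng=0$, in which case $g$ is smooth by ellipticity. In either case $C(t)g=0$ on $[t_0,t_1]$. In Example 1, positivity of $\Sigma$ then gives $|\nabla g|\leqslant K|g|$, so $g$ vanishes everywhere or nowhere. As $\int g|\nabla u^*|^2dy=0$, it vanishes everywhere. In Example 2, $gu^*$ depends on $t$ only. If $g\not\equiv0$, positivity of $u^*$ and conservation of mass make $u^*$ stationary, which was excluded. ∎

We return to the general problem. By Seeley (1967), $S=N^{1/2}$ and $T=N^{-1/2}$ are classical operators with principal symbols $I^{1/2}$ and $I^{-1/2}$. Put
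$$s=\beta+\kappa,\qquad a=\ell+\kappa,\qquad h_n=n^{-1/(2s+d)} .$$
By (A5),
$$s>3a+d/2,\qquad n^{-1/2}=h_n^{s+d/2},\qquad n^{-1/4}\leqslant n^{-c}h_n^a.\tag{2.3}$$
By (A2)–(A4), for $w\in H^a$,
$$\|ATw\|_\infty\leqslant K\|w\|_a,\qquad \big|\mu_n((ATw)^2)-\|w\|_0^2\big|\leqslant n^{-1/2+o(1)}\|w\|_a^2 .\tag{2.4}$$
Let $\varepsilon_k'$ be $\varepsilon_k1\{|\varepsilon_k|\leqslant k^{1/4}\}$ minus its mean. Define elements of $H^{-a}$ by
$$\zeta_n^0(w)=\frac1n\sum_{k\leqslant n}\varepsilon_k(ATw)(x_k),\qquad \zeta_n(w)=\frac1n\sum_{k\leqslant n}\varepsilon_k'(ATw)(x_k).$$

**Lemma 2.2.** *W.p.1, $\|q_n-q^*\|_\ell\to0$, and there are $\xi_n\in H^{-a}$ such that $v_n=S(q_n-q^*)$ satisfies*
$$\langle v_n-\xi_n,\,S(q-q_n)\rangle\geqslant0\quad\text{for all }q\in Q_{ad},\tag{2.5}$$
$$\|\xi_n-\zeta_n^0\|_{-a}+\|\xi_n-\zeta_n\|_{-a}=O(n^{-1/2-c}h_n^a).\tag{2.6}$$

*Proof.* Put $e_n=q_n-q^*$, $u_n=f(q_n)-f(q^*)$ and $\nu_n=n^{-1}\sum_{k\leqslant n}\varepsilon_k\delta_{x_k}$. W.p.1, $\|\nu_n\|_{\mathcal E^*}\leqslant n^{-1/2+o(1)}$. Minimality gives $\mu_n(u_n^2)\leqslant2\nu_n(u_n)$, so
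$$\mu(u_n^2)\leqslant2\nu_n(u_n)+n^{-1/2+o(1)}\|u_n\|_{\mathcal E}^2 .\tag{2.7}$$
The right side tends to $0$. Compactness of $Q_{ad}$ in $H^\ell$ and (A4) give $\|e_n\|_\ell\to0$.

Let $\|\cdot\|_*$ be the norm dual to $(\|w\|_0^2+h_n^{2s}\|w\|_s^2)^{1/2}$. Applying (2.3) and (2.4) to the trigonometric basis, we get
$$E\|\zeta_n^0\|_*^2\leqslant\frac Kn\sum_{i\in\mathbf Z^d}\frac{1+|h_ni|^{2a}}{1+|h_ni|^{2s}}\leqslant Kh_n^{2s}.$$
By Doob's inequality on dyadic blocks, $\|\zeta_n^0\|_*=O(h_n^s\log n)$ w.p.1.

Write $\|v_n\|_0=\tau^s$, so that $\tau\to0$. Since $\|v_n\|_s\leqslant K$, interpolation gives $\|e_n\|_\ell\leqslant K\tau^{s-a}$. Hence $\|u_n-Ae_n\|_{\mathcal E}\leqslant K\tau^{2s-2a}=o(\tau^s)$, and (2.7) becomes
$$\tfrac12\tau^{2s}\leqslant O(h_n^s\log n)(\tau^s+h_n^s)+n^{-1/2+o(1)}\tau^{2s-2a}.$$
If $\tau\geqslant h_n$, the last term is $o(\tau^{2s})$. Thus $\tau\leqslant h_n^{1-o(1)}$ and $\|e_n\|_\ell\leqslant h_n^{s-a-o(1)}$.

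Let $G_n(g)=\mu_n(u_nf'(q_n)g)-\nu_n(f'(q_n)g)$. As $Q_{ad}$ is convex, $G_n(q-q_n)\geqslant0$ for $q\in Q_{ad}$. This is (2.5) with $\xi_n(w)=\langle v_n,w\rangle-G_n(Tw)$. By (A2) and (A3),
$$\|\xi_n-\zeta_n^0\|_{-a}\leqslant K\|e_n\|_\ell^2+n^{-1/2+o(1)}\|e_n\|_\ell\leqslant h_n^{2s-2a-o(1)},$$
and $2s-2a>s+d/2+a$.

Finally, w.p.1 only finitely many $\varepsilon_k$ are truncated, and the subtracted means are $O(k^{-3/4})$. So $\|\zeta_n-\zeta_n^0\|_{-a}=O(n^{-3/4})$, and (2.6) follows from (2.3). ∎

**3. Localization.** This section is deterministic. Let $b$ be the largest integer less than $s$, so that $b>a+d/2$. Fix $s'\in(b,s)$, and put
$$\gamma=\kappa/2,\qquad L=D^\beta T,\qquad |v|_{y,\rho}=\|v(y+\rho\,\cdot)\|_{C^{s'}(B_1)}.$$
The operator $L$ has order $s$.

We use two standard facts (Stein, 1993, Ch. VI). An operator of order $m$ maps the Hölder–Zygmund space $C_*^t$ into $C_*^{t-m}$ when both indices are positive. If $m>0$, its kernel is $O(|y-y'|^{-d-m})$ off the diagonal. In particular, $S(Q_{ad}-q^*)$ is bounded in $C_*^s$.

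**Lemma 3.1.** *Let $0<\rho\leqslant1$, and let $P$ be a classical operator of order $m>0$ with principal symbol $p$.*

(1) *For $v$ in a bounded subset of $C_*^s$ and $0<\delta\leqslant1$,*
$$|v|_{y,\rho}\leqslant K\Big(\delta^{-s'}\sup_{y+B_{2\rho}}|v|+\delta^{s-s'}\rho^s\Big).\tag{3.1}$$

(2) *For fixed $\phi\in C_c^\infty(\mathbf R^d)$,*
$$|P\phi_{y,\rho}(y')|\leqslant K\rho^{-m}(1+|y'-y|/\rho)^{-d-m}.\tag{3.2}$$
*As $\rho\to0$ and $y\to y_0$, locally uniformly in $z$,*
$$\rho^m(P\phi_{y,\rho})(y+\rho z)\to p(y_0,D)\phi(z).\tag{3.3}$$

(3) *Let $F$ be smooth, $\rho\leqslant1/4$ and $m'>m$. Suppose that $|F(y+\rho z)-\pi(z)|\leqslant C|z|^{m'}$ on $B_1$, for a polynomial $\pi$ of degree at most $m'$ with coefficients bounded by $C$. Then*
$$|PF(y)|\leqslant KC\rho^{-m}+K\int_{|y'-y|>\rho}\frac{|F(y')|}{|y'-y|^{d+m}}\,dy'.\tag{3.4}$$

*Proof.* (1) Convolve $v$, at scale $\delta\rho$, with a smooth kernel supported in $B_1$ that reproduces polynomials of degree at most $s+1$. The two terms in (3.1) bound the convolution and the remainder.

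(2) For small $\rho$, up to a smoothing term, the left side of (3.3) is
$$(2\pi)^{-d}\int e^{iz\cdot\omega}\rho^m\tilde p(y+\rho z,\omega/\rho)\hat\phi(\omega)\,d\omega,$$
where $\tilde p$ is the full symbol. Dominated convergence gives (3.3), and the same domination gives (3.2) near the support of $\phi_{y,\rho}$. The kernel bound gives (3.2) elsewhere.

(3) Let $\vartheta$ be a cutoff supported in $B_1$ and equal to $1$ on $B_{1/2}$. Apply (3.2) to $(\vartheta\pi)_{y,\rho}$. The difference $F-(\vartheta\pi)_{y,\rho}$ vanishes at $y$ to order $m'>m$. So $P$ acts on it at $y$ by an absolutely convergent kernel integral, which gives (3.4). ∎

For $0<r\leqslant1$ define the weight
$$\chi_{y_0,r}(y)=\Big(1+\frac1{\pi^2r^2}\sum_{i=1}^d\sin^2\pi(y-y_0)_i\Big)^{-(d+s)/2}.$$
It is comparable to $(1+|y-y_0|/r)^{-d-s}$, so its tail matches the kernel of $L$.

**Lemma 3.2.** *Given $\eta>0$ and a bounded subset of $C_*^s$, there is $\epsilon\in(0,1]$ with the following property. If $v$ belongs to the subset, $0<r\leqslant1$, and*
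$$|v(y)|\leqslant\epsilon r^s(1+|y-y_0|/r)^\gamma\quad\text{for all }y,$$
*then $\chi=\chi_{y_0,r}$ satisfies $|L(\chi v)-\chi Lv|\leqslant\eta\chi$.*

*Proof.* By mollification we may take $v$ smooth. Fix $y$, and let $\rho=c(r+|y-y_0|)$, with $c\leqslant1/4$ so small that always $\rho\leqslant1/4$. On $y+B_{2\rho}$ we have
$$|v|\leqslant K\epsilon\rho^s,\qquad |D^j\chi|\leqslant K_j\rho^{-j}\chi(y).$$
By (3.1), $|v|_{y,\rho}\leqslant K\epsilon^{1-s'/s}\rho^s$.

The commutator at $y$ equals $LF(y)$, where $F=(\chi-\chi(y))v$. The first factor is smooth and vanishes at $y$. Hence (3.4) applies with $m'=s'+1>s$ and $C=K\epsilon^{1-s'/s}\rho^s\chi(y)$. The integral in (3.4) is at most
$$\rho^{-d-s}\int\chi|v|+K\epsilon\chi(y)r^{s-\gamma}\int_{|z|>\rho}|z|^{\gamma-d-s}dz\leqslant K\epsilon(r/\rho)^{d+s}+K\epsilon\chi(y).$$
Since $(r/\rho)^{d+s}\leqslant K\chi(y)$, we get $|LF(y)|\leqslant K\epsilon^{1-s'/s}\chi(y)$. ∎

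To measure a distribution $\xi$ near $y$ at scale $h$, put $\xi^{y,h}(z)=h^{-s}\xi(y+hz)$. Equivalently, $\xi^{y,h}(\phi)=h^{-s-d}\xi(\phi_{y,h})$. Let $H^{-b}(B_1)$ be the dual of $H_0^b(B_1)$, and define
$$Z(\xi;y,h)=\sup_{y'}\,(1+|y'-y|/h)^{-\gamma}\,\|\xi^{y',h}\|_{H^{-b}(B_1)} .$$
Take $\vartheta\in C_c^\infty(B_1)$ with integral one. Writing $w=h^{-d}\int\vartheta_{y',h}\,w\,dy'$, we obtain
$$|\xi(w)|\leqslant Kh^sZ(\xi;y,h)\int_{\mathbb T}(1+|y'-y|/h)^\gamma\,|w|_{y',h}\,dy'.\tag{3.5}$$

From now on let $2\eta=M-\max|D^\beta q^*|$, and let $\epsilon$ be given by Lemma 3.2 for $\eta$ and $S(Q_{ad}-q^*)$. Let $\hat q\in Q_{ad}$, $\xi\in H^{-a}$ and $v=S(\hat q-q^*)$. We call $(\hat q,\xi)$ a *solution pair* if $\hat q,v,\xi$ satisfy (2.5), $q_-<\hat q<q_+$, and $\|v\|_\infty\leqslant\epsilon$. By Lemma 2.2, w.p.1 $(q_n,\xi_n)$ is a solution pair for all large $n$.

For a solution pair, any $w\in C_*^s$ and any of our weights $\chi$,
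$$|D^\beta\hat q+\chi^{-1}Lw|\leqslant M\quad\Longrightarrow\quad\langle v-\xi,w\rangle\geqslant0.\tag{3.6}$$
Indeed,
$$D^\beta(\hat q+tTw)=(1-t\chi)D^\beta\hat q+t\chi\,(D^\beta\hat q+\chi^{-1}Lw),$$
so $\hat q+tTw\in Q_{ad}$ for small $t>0$. In applying (3.6) we use $D^\beta\hat q=D^\beta q^*+Lv$.

**Proposition 3.3.** *Let $(\hat q,\xi)$ be a solution pair, $y\in\mathbb T$, $0<h\leqslant1/4$ and $Z=1+Z(\xi;y,h)$.*

(1) *For all $y'$, $|v(y')|\leqslant KZ^2h^s(1+|y'-y|/h)^\gamma$. Moreover, $|\hat q(y)-q^*(y)|\leqslant KZ^2h^\beta$.*

(2) *If $h\leqslant r\leqslant1$ and $\psi$ is smooth with $|L\psi|\leqslant\chi_{y,r}$, then*
$$|\langle v-\xi,\psi\rangle|\leqslant KZ^Kh^{2s}r^d(r/h)^\kappa .$$

*Proof.* (1) Let $R\geqslant h$ be the least number such that
$$|v(y')|\leqslant\epsilon R^{s-\gamma}(R+|y'-y|)^\gamma\quad\text{for all }y'.\tag{3.7}$$
Suppose that $R>h$. Then equality holds at some point $y_0$. Put $D=R+|y_0-y|$, and define $r_0$ by
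$$r_0^s=|v(y_0)|/\epsilon=R^{s-\gamma}D^\gamma .$$
Then $R\leqslant r_0\leqslant\min(D,1)$, and
$$R+|y'-y|\leqslant D\,(1+|y'-y_0|/r_0).\tag{3.8}$$
By (3.7) and (3.8), Lemma 3.2 applies with $\chi=\chi_{y_0,r_0}$. Hence (3.6) applies to $w=-\chi v$ and gives
$$\int\chi v^2\leqslant\xi(\chi v).$$

By (3.1), $|v|_{y_0,r_0}\leqslant Kr_0^s$. So $|v|\geqslant\epsilon r_0^s/2$ on a ball of radius $cr_0$ about $y_0$, and the left side is at least $cr_0^{2s+d}$. Again by (3.1),
$$|\chi v|_{y',h}\leqslant K\chi(y')\,r_0^s(1+|y'-y_0|/r_0)^\gamma .$$
Therefore (3.5) and (3.8) bound the right side by
$$KZh^{s-\gamma}D^\gamma r_0^{s+d}=KZ(h/R)^{s-\gamma}r_0^{2s+d}.$$
It follows that
$$R\leqslant\min\{1,\ KZ^{1/(s-\gamma)}h\},$$
and this also holds when $R=h$. With (3.7) it gives the first bound. The second follows by applying (3.4), after mollification, to $\hat q-q^*=Tv$, with $\rho=h$ and $m'=s'$. Here we use $\gamma<\kappa$.

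(2) Put $r'=\max(r,R)\leqslant KZr$ and $\chi=\chi_{y,r'}\geqslant\chi_{y,r}$. By (3.7), Lemma 3.2 applies to $\chi$. So (3.6) applies to both functions $-\chi v\pm\eta\psi$. Using (3.5), (3.1) and part (1), we find
$$\eta|\langle v-\xi,\psi\rangle|\leqslant\langle\xi-v,\chi v\rangle\leqslant\xi(\chi v)\leqslant KZ^3h^{2s}(r')^d(r'/h)^{2\gamma}.\qquad∎$$

We next identify the limits under magnification. Let $T_y$ be the Fourier multiplier on $\mathbf R^d$ with symbol $I(y,\omega)^{-1/2}$. The set
$$\mathcal C_y=\{w\in L^2(\mathbf R^d):\ |D^\beta q^*(y)+D^\beta T_yw|\leqslant M\}$$
is closed and convex, and contains $0$. Let $\Pi_y$ be the metric projection onto it.

**Proposition 3.4.** *Let $(\hat q_j,\hat\xi_j)$ be solution pairs, $y_j\to y$ and $\rho_j\to0$. Suppose that $Z(\hat\xi_j;y_j,\rho_j)$ is bounded and that $\hat\xi_j^{y_j,\rho_j}\to\xi\in L^2(\mathbf R^d)$ as distributions. Then, locally uniformly,*
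$$Q_j:=\rho_j^{-\beta}(\hat q_j-q^*)(y_j+\rho_j\,\cdot)\to T_y\Pi_y\xi .$$

*Proof.* Put $\hat v_j=S(\hat q_j-q^*)$ and $V_j=\hat v_j^{y_j,\rho_j}$. By Proposition 3.3, $|V_j(z)|\leqslant K(1+|z|)^\gamma$, and the $Q_j$ are locally bounded. In view of (3.1) and the bound on $D^\beta Q_j$, we may pass to a subsequence along which $V_j\to V$ in $C^b_{loc}$ and $Q_j\to Q$ locally uniformly. Then $|D^\beta q^*(y)+D^\beta Q|\leqslant M$. Since $\gamma<\kappa$, (3.2), (3.3) and dominated convergence give
$$\langle Q,\phi\rangle=\langle V,T_y\phi\rangle,\qquad\phi\in C_c^\infty.\tag{3.9}$$

Call $w\in C_c^\infty$ *strict* if $\sup|D^\beta q^*(y)+D^\beta T_yw|<M$. For such $w$, the functions $w_j=\rho_j^sw_{y_j,\rho_j}$ are bounded in $C_*^s$. By (3.2) and (3.3), there is $\eta'>0$ with $|D^\beta q^*+Lw_j|\leqslant M-\eta'$ for large $j$.

For each sufficiently large constant $R$, Lemma 3.2 with $\eta'$ applies to $w_j-\hat v_j$ and $\chi=\chi_{y_j,R\rho_j}$. Hence (3.6) gives
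$$\langle\hat v_j-\hat\xi_j,\ \chi(w_j-\hat v_j)\rangle\geqslant0 .$$
Divide by $\rho_j^{2s+d}$ and rescale. By (3.5), a smooth truncation at $|z|=R'$ changes the result by $O((R')^{2\gamma-s})$, uniformly in $j$. On bounded sets we can pass to the limit, because the rescaled $\hat\xi_j$ are bounded in $H^{-b}_{loc}$. Thus
$$\int(1+|z|^2/R^2)^{-(d+s)/2}(V-\xi)(w-V)\,dz\geqslant0 .$$

Take $w=0$, use the Cauchy–Schwarz inequality, and let $R\to\infty$. This gives $V\in L^2$. By (3.9), $Q=T_yV$ and $V\in\mathcal C_y$. Letting $R\to\infty$ for a general strict $w$ now gives $\langle V-\xi,w-V\rangle\geqslant0$.

Strict functions are dense in $\mathcal C_y$. To see this, mollify with a probability kernel, multiply by a constant slightly less than one, and approximate by $C_c^\infty$ functions in $H^k(\mathbf R^d)$, $k>s+d/2$. Hence $V=\Pi_y\xi$, whichever subsequence was taken. ∎

**4. A weak invariance principle.** Besides $h_n$, we need the two scales
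$$h_n'=\Big(\frac{2\log\log n}n\Big)^{1/(2s+d)},\qquad h_n''=\Big(\frac{2d}{2s+d}\,\frac{\log n}n\Big)^{1/(2s+d)} .$$
For $m\leqslant2n$, put
$$U_{n,m}(w)=n^{-1/2}\sum_{k\leqslant m}\varepsilon_k'(ATw)(x_k).$$
By (2.3) and (2.4), each summand is at most $Kn^{-c}h_n^a\|w\|_a$ in modulus. Since $\operatorname{Var}\varepsilon_k'=\sigma^2+O(k^{-1/2})$, we also have
$$\operatorname{Var}U_{n,m}(w)=\sigma^2\frac mn\|w\|_0^2+O(n^{-c})\,h_n^{2a}\|w\|_a^2 .\tag{4.1}$$
Let $\phi$ be supported in a fixed ball, let $h\geqslant h_n$ be small, and take $w=h^{-d/2}\phi_{y,h}$. Then $\|w\|_0=\|\phi\|$, $h_n^a\|w\|_a\leqslant K\|\phi\|_{H^a}$, and
$$\zeta_m^{y,h}(\phi)=\frac nm\,(nh^{2s+d})^{-1/2}\,U_{n,m}(w).\tag{4.2}$$
By (2.6), w.p.1 and uniformly in $y$ and $h\in[h_n,1]$,
$$Z(\xi_n-\zeta_n;y,h)=O(n^{-c}).\tag{4.3}$$
Write $Z_n(y,h)=1+Z(\xi_n;y,h)$.

**Lemma 4.1.** *For each $y$, $\max_{n/2\leqslant m\leqslant n}Z_m(y,h_m)$ is bounded in probability, and $Z_n(y,h_n')$ is bounded w.p.1. Also, $\sup_yZ_n(y,h_n'')$ is bounded w.p.1.*

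*Proof.* We use Bernstein's inequality in Hilbert space (Pinelis, 1994). Suppose that independent centered summands have norms at most $C$ and total second moment at most $V$. Then the largest norm of a partial sum exceeds $t$ with probability at most $2\exp\{-t^2/(2V+Ct)\}$.

Apply this to the functional $\phi\mapsto U_{n,m}(h^{-d/2}\phi_{y',h})$ on $H_0^b(B_3)$. The embedding of this space in $H^a(\mathbf R^d)$ is Hilbert–Schmidt, since $b>a+d/2$. So $V\leqslant K$ by (4.1), and $C\leqslant Kn^{-c}$.

Let $y'$ run through a grid that comes within $h$ of every point, with spacing of order $h$. Use the thresholds $ct(1+|y'-y|/h)^\gamma$, and sum the probabilities. By (4.2), for $1\leqslant t\leqslant n^c$,
$$P\Big(\max_{n/2\leqslant m\leqslant n}\ \sup_{h\leqslant\rho\leqslant2h}Z(\zeta_m;y,\rho)>t\,(nh^{2s+d})^{-1/2}\Big)\leqslant Ke^{-ct^2}.$$
With $h=h_n$ and (4.3), this is the first assertion. For the other two, take $h=h_n'$ or $h_n''$, let $t$ be a large multiple of $(nh^{2s+d})^{1/2}$, and apply the Borel–Cantelli lemma along $n=2^j$. In the last case, also sum over a grid of $O(h^{-d})$ centers $y$. ∎

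For $\phi\in C_c^\infty(\mathbf R^d)$, define the normalized linearization error
$$\Delta_n(y,r)=\sqrt n\,r^{\kappa-d/2}\Big[\langle q_n-q^*,\phi_{y,r}\rangle-\frac1n\sum_{k\leqslant n}\varepsilon_k(AN^{-1}\phi_{y,r})(x_k)\Big].$$

**Theorem 4.2.** *Assume* (A1)–(A5), *and fix $\phi$. W.p.1, for all large $n$, all $y$, all $h\in[h_n,1/4]$ and all $r\in[h,1]$,*
$$|\Delta_n(y,r)|\leqslant KZ_n(y,h)^K(nh^{2s+d})^{1/2}(h/r)^{\beta-d/2}+n^{-c}.\tag{4.4}$$
*In particular, w.p.1 and uniformly in $y$ and $r\in[h_n'',1]$,*
$$\Delta_n(y,r)=O\big(\sqrt{\log n}\,(h_n''/r)^{\beta-d/2}+n^{-c}\big).\tag{4.5}$$

*Proof.* With $\psi=T\phi_{y,r}$, the bracket equals
$$\langle v_n-\xi_n,\psi\rangle+\langle\xi_n-\zeta_n^0,\psi\rangle .$$
The operator $LT$ has order $s+\kappa$, so (3.2) gives $|L\psi|\leqslant Kr^{-s-\kappa}\chi_{y,r}$. Proposition 3.3(2) now yields the first term of (4.4). The second comes from (2.6) and $\|\psi\|_a\leqslant Kr^{d/2-\kappa-a}$. Taking $h=h_n''$ and using Lemma 4.1 gives (4.5). ∎

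Fix $y\in\mathbb T$ and a sequence $r_n\to0$, and define
$$M_n^\phi(t)=t\sqrt n\,r_n^{\kappa-d/2}\,\langle q_{[nt]}-q^*,\phi_{y,r_n}\rangle,\qquad t>0 .$$

**Theorem 4.3.** *Under* (A1)–(A5), *the following are equivalent.*

(1) $nr_n^{2s+d}\to\infty$.

(2) *For every $\phi\in C_c^\infty(\mathbf R^d)$, $M_n^\phi(\cdot)$ converges weakly in $D(0,\infty)$ to a Brownian motion with variance parameter*
$$\sigma^2\|T_y\phi\|^2=\frac{\sigma^2}{(2\pi)^d}\int\frac{|\hat\phi(\omega)|^2}{I(y,\omega)}\,d\omega .$$

*Proof.* Assume (1), that is, $r_n/h_n\to\infty$. Apply (4.4) at the index $m=[nt]$ with $h=h_m$. By Lemma 4.1, $\Delta_{[nt]}(y,r_n)\to0$ in probability, uniformly on compact subsets of $(0,\infty)$. It remains to treat
$$n^{-1/2}\sum_{k\leqslant nt}\varepsilon_k(ATw_n)(x_k),\qquad w_n=r_n^{\kappa-d/2}T\phi_{y,r_n}.$$
By (3.3) applied to $N^{-1}$, $\|w_n\|_0\to\|T_y\phi\|$. Also $h_n^a\|w_n\|_a\leqslant K$. So by (2.3) and (2.4), the coefficients of the $\varepsilon_k$ tend to zero uniformly, and the variance tends to $t\sigma^2\|T_y\phi\|^2$. Lindeberg's functional central limit theorem gives (2).

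Conversely, take $\phi=\partial_1^\beta\psi$ with $0\ne\psi\in C_c^\infty$. Integration by parts and (2.2) give the deterministic bound
$$|M_n^\phi(1)|\leqslant K(nr_n^{2s+d})^{1/2}.$$
If (1) fails, this is bounded along a subsequence, which excludes a nondegenerate normal limit. ∎

REMARK: For Gaussian noise, $N/\sigma^2$ is the Fisher information per observation. Thus, above the scale $h_n$, the limit is centered and has the Cramér–Rao variance, whatever the value of $M>\max|D^\beta q^*|$.

**5. Strong invariance theorems.** For a fixed test function, the finite-dimensional picture carries over.

**Theorem 5.1.** *Assume* (A1)–(A5), *and let $\varphi\in C^\infty(\mathbb T)$. On a suitable probability space there is a Brownian motion $W$, with variance parameter $\sigma^2\langle N^{-1}\varphi,\varphi\rangle$, such that for some $c>0$,*
$$n\langle q_n-q^*,\varphi\rangle=W(n)+O(n^{1/2-c})\quad\text{w.p.1.}$$

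*Proof.* Write $\varphi=\phi_{0,1}$ with $\phi\in C_c^\infty$, and put $c_k=(AN^{-1}\varphi)(x_k)$. By (4.5), the left side is $\sum_{k\leqslant n}c_k\varepsilon_k+O(n^{1/2-c})$.

The Skorohod imbedding represents this sum as a standard Brownian motion at time $\tau_1+\dots+\tau_n$. The $\tau_k$ are independent, with $E\tau_k=\sigma^2c_k^2$ and $E\tau_k^2\leqslant K$. By (2.4), this time is $n\sigma^2\langle N^{-1}\varphi,\varphi\rangle+O(n^{1/2+o(1)})$ w.p.1. The corresponding Brownian increment is $O(n^{1/4+o(1)})$. ∎

Point values behave differently. We first need functional laws for the noise, of the kind proved for empirical increments by Deheuvels and Mason (1992). Let $\mathcal B=\{w\in L^2(\mathbf R^d):\|w\|\leqslant\sigma\}$. Limits in the next lemma are in the sense of distributions.

**Lemma 5.2.** (1) *For each $y$, w.p.1 the set of limit points of $\xi_n^{y,h_n'}$ is $\mathcal B$.*

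(2) *W.p.1 the following holds. For every sequence $y_n$, all limit points of $\xi_n^{y_n,h_n''}$ lie in $\mathcal B$. For every $y\in\mathbb T$ and $w\in\mathcal B$, there are $y_n\to y$ with $\xi_n^{y_n,h_n''}\to w$.*

*Proof.* By (4.3) we may replace $\xi_n$ by $\zeta_n$. Fix $\phi\in C_c^\infty$ with $\sigma\|\phi\|=1$, and a nonempty open set $O\subset\mathbb T$. We first show that, w.p.1,
$$\limsup_n\zeta_n^{y,h_n'}(\phi)=1,\qquad\lim_n\Big(\sup_{y\in O}\zeta_n^{y,h_n''}(\phi)\Big)=1.\tag{5.1}$$

Let $h=h(n)$ be the scale concerned, let $\lambda=nh^{2s+d}$, and put
$$X_{n,m}(y)=\lambda^{-1/2}U_{n,m}(h^{-d/2}\phi_{y,h}).$$
Then $X_{n,n}(y)=\zeta_n^{y,h}(\phi)$. The summands of $U_{n,m}$ are $O(n^{-c})$ and $\lambda=O(\log n)$, so Kolmogorov's exponential bounds apply (Stout, 1974, Section 5.2). By (4.1), a block of $(\alpha+o(1))n$ consecutive terms of $X_{n,\cdot}(y)$ has sum greater than a fixed $t>0$ with probability
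$$\exp\{-(t^2/(2\alpha)+o(1))\lambda\},\tag{5.2}$$
uniformly in $y$. The upper estimate also holds for the largest modulus of a partial sum.

*Upper bounds.* Let $n_j=[\theta^j]$ with $1<\theta<2$. Suppose that $n_j\leqslant n\leqslant n_{j+1}$ and $|y'-y|\leqslant(\theta-1)h(n_j)$. Then $X_{n_j,n}(y')=\zeta_n^{y,h(n)}(\tilde\phi)$, where $\tilde\phi$ is a multiple of a translated and dilated copy of $\phi$, and $\|\tilde\phi-\phi\|_{H^b}\leqslant K(\theta-1)$ for large $j$. By Lemma 4.1,
$$|X_{n_j,n}(y')-X_{n,n}(y)|\leqslant C(\theta-1),\tag{5.3}$$
with a finite random $C$ that does not depend on $\theta$.

Take $\alpha=\theta$ and $t^2>\theta$ in (5.2). For $h'$, the probabilities are summable along $n_j$. For $h''$, they remain summable after multiplication by the number $e^{(1/2+o(1))\lambda}$ of points in a grid of mesh $c(\theta-1)h$. Using (5.3) and letting $\theta\downarrow1$ gives both upper bounds.

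*Lower bound for $h'$.* Take $n_j=j^j$. By the upper estimate in (5.2) with arbitrarily small $\alpha$, the sum of the first $n_{j-1}$ terms of $X_{n_j,n_j}(y)$ tends to $0$ w.p.1. The remaining blocks are independent. For $t<1$, the $j$th block exceeds $t$ with probability $j^{-t^2+o(1)}$, so this happens infinitely often.

*Lower bound for $h''$.* Choose $J\asymp h^{-d}$ points $y_i\in O$ for which the $\phi_{y_i,h}$ have disjoint supports, and put $U_i=\sqrt\lambda\,X_{n,n}(y_i)$. Then $2\log J\sim\lambda$. The $U_i$ need not be independent, because $AT$ is nonlocal. By (4.1), however, their covariances are $\delta_{ii'}+O(n^{-c})$.

Suppose first that the $\varepsilon_k'$ are Gaussian with the same variances. The Sudakov–Fernique inequality gives $E\max_iU_i\geqslant(1-o(1))\sqrt\lambda$. Gaussian concentration then gives, for each $t<1$ and large $n$,
$$P(\max_iU_i<t\sqrt\lambda)\leqslant n^{-c(t)}.\tag{5.4}$$

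To transfer this to the actual noise, use Lindeberg's replacement method with a smoothed maximum, as in Chatterjee (2005). The function $\lambda^{-1}\log\sum_ie^{\lambda u_i}$ is within $1$ of $\max_iu_i$. Compose it with a translate of a fixed smooth step function. The third derivative of the composition along a vector $e$ is at most $K\lambda^2\max_i|e_i|^3$. Each $\varepsilon_k'$ enters each $U_i$ with a coefficient $O(n^{-1/2}h_n^{-a})$. So the total replacement error is at most
$$K\lambda^2n^{-1/2}h_n^{-3a}\leqslant K\lambda^2h_n^d .$$
Thus (5.4) holds in general, and it is summable along $n_j=[\theta^j]$.

By (5.2) with $\alpha=\theta-1$, w.p.1 we eventually have
$$|X_{n_j,n}(y_i)-X_{n_j,n_j}(y_i)|\leqslant2\sqrt{\theta-1}$$
for all $i$ and all $n\in[n_j,n_{j+1}]$. Together with (5.3) and $\theta\downarrow1$, this completes the proof of (5.1).

*The limit sets.* We argue as in Finkelstein (1971). Apply (5.1) to a countable dense family of $\phi$ and a countable base of sets $O$. By Lemma 4.1, our sequences are bounded in $H^{-b}_{loc}$, and on bounded sets weak convergence is metrizable.

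The upper bounds place every limit point in $\mathcal B$. The only $w\in\mathcal B$ with $\langle w,\phi\rangle=\sigma\|\phi\|$ is $\sigma\phi/\|\phi\|$. By the lower bounds, this element is therefore attained in the sense of (1) and of (2). Such elements are weakly dense in $\mathcal B$, and a diagonal argument gives the rest. ∎

Let $\mathcal G_y=T_y\mathcal C_y$. It consists of the $g\in W^{\beta,\infty}(\mathbf R^d)$ with $|D^\beta q^*(y)+D^\beta g|\leqslant M$ whose Fourier transform is a function satisfying
$$\mathcal I_y(g):=(2\pi)^{-d}\int I(y,\omega)\,|\hat g(\omega)|^2\,d\omega<\infty .$$
Note that $\mathcal I_y(T_yw)=\|w\|^2$. Define
$$\mathcal S_y=\{g\in\mathcal G_y:\ \mathcal I_y(g)\leqslant\sigma^2\},$$
$$\Phi(y)=\inf\{\mathcal I_y(g):\ g\in\mathcal G_y,\ |g(0)|=1\},\qquad\Phi=\inf_y\Phi(y).$$
The dilation $g\mapsto t^\beta g(\cdot/t)$ preserves $\mathcal G_y$ and multiplies $\mathcal I_y$ by $t^{2s+d}$. Hence
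$$\sup_{g\in\mathcal S_y}|g(0)|=(\sigma^2/\Phi(y))^{\beta/(2s+d)}.\tag{5.5}$$

**Theorem 5.3.** *Assume* (A1)–(A5), *and fix $y\in\mathbb T$. W.p.1, the functions*
$$z\mapsto(h_n')^{-\beta}(q_n-q^*)(y+h_n'z)$$
*form a relatively compact sequence for locally uniform convergence, with limit set $\mathcal S_y$. In particular, w.p.1,*
$$\limsup_n\Big(\frac n{2\log\log n}\Big)^{\beta/(2s+d)}|q_n(y)-q^*(y)|=\Big(\frac{\sigma^2}{\Phi(y)}\Big)^{\beta/(2s+d)}.$$

*Proof.* By Lemmas 4.1 and 5.2, every subsequence of $\xi_n^{y,h_n'}$ has a further subsequence converging to an element of $\mathcal B$, and every element occurs. Proposition 3.4 gives relative compactness, with limit set $T_y\Pi_y\mathcal B$. Since $\Pi_y$ is nonexpansive and fixes $0$, we have $\Pi_y\mathcal B=\mathcal B\cap\mathcal C_y$. The image of this set under $T_y$ is $\mathcal S_y$. The last assertion follows from (5.5). ∎

**Theorem 5.4.** *Under* (A1)–(A5), *$0<\Phi<\infty$, and w.p.1*
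$$\lim_n\Big(\frac n{\log n}\Big)^{\beta/(2s+d)}\|q_n-q^*\|_\infty=\Big(\frac{2d\,\sigma^2}{(2s+d)\,\Phi}\Big)^{\beta/(2s+d)}.$$

*Proof.* Put $E_n=(h_n'')^{-\beta}\|q_n-q^*\|_\infty$ and $\Gamma=\sup_y\sup_{g\in\mathcal S_y}|g(0)|$. By Proposition 3.3 and Lemma 4.1, $E_n$ is bounded w.p.1.

Let $y_n$ maximize $|q_n-q^*|$. Every subsequence has a further one along which $y_n\to y$ and $\xi_n^{y_n,h_n''}\to w\in\mathcal B$. Along it, Proposition 3.4 gives $E_n\to|T_y\Pi_yw(0)|\leqslant\Gamma$.

Conversely, let $g=T_yw\in\mathcal S_y$, and choose $y_n\to y$ as in Lemma 5.2(2). Since $\Pi_yw=w$, Proposition 3.4 gives $\liminf E_n\geqslant|g(0)|$.

Thus $E_n\to\Gamma<\infty$. Also $\Gamma>0$, since $\mathcal C_y$ contains a small multiple of each test function. Now use (5.5). ∎

REMARK: For Gaussian noise, no estimator improves this order uniformly over $Q_{ad}$. Take $h=h_n''$ and $w\in C_c^\infty$ with $T_yw(0)\ne0$. Consider the alternatives $q^*+\delta h^sTw_{y_i,h}$, where the $y_i$ lie in a small fixed neighborhood of $y$ and are spaced by a large multiple of $h$. Their number is of order $h^{-d}$. For small $\delta$, (3.2) and (3.3) show that they are admissible and $c\delta h^\beta$-separated in the uniform norm. By (A2) and (2.4), their Kullback–Leibler divergences from the true law are at most $K\delta^2\log n$. Fano's inequality gives the claim.

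Let $n(\delta)$ be the last $n$ with $\|q_n-q^*\|_\infty>\delta$.

**Corollary 5.5.** *Under* (A1)–(A5), *the following hold w.p.1.*

(1) *As $\delta\to0$,*
$$n(\delta)\sim\frac{2d\sigma^2}{\beta\,\Phi}\,\delta^{-(2s+d)/\beta}\log\frac1\delta .$$

(2) *If $m=m_n\to\infty$ and $m/n\to0$, then*
$$\|q_n-q^*\|_\infty\sim\Big(\frac{m\log n}{n\log m}\Big)^{\beta/(2s+d)}\|q_n-q_m\|_\infty .$$

*Proof.* Part (1) follows by inverting the relation in Theorem 5.4. For (2), that theorem shows that the ratio of the errors at $n$ and at $m$ is asymptotic to the displayed factor. The factor tends to $0$, so $\|q_n-q_m\|_\infty\sim\|q_m-q^*\|_\infty$. ∎

REMARK: For a finite-dimensional parameter, $\delta^2n(\delta)$ has a nondegenerate limit law (Hjort and Fenstad, 1992). In the present setting, the required sample size is deterministic to first order. The design enters only through $\Phi$. Since $\mathcal I_y$ is linear in $\mu$, $\Phi$ is concave on the designs that satisfy (A4) with a given $\kappa$, and an experiment should be planned to maximize it. Part (2) makes precise the closing suggestion of Yin and Fitzpatrick (1992): two estimates determine the current error asymptotically, without knowledge of $\sigma$ or $\Phi$.

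## REFERENCES

Banks, H.T., and K. Kunisch (1989). *Estimation Techniques for Distributed Parameter Systems.* Birkhäuser, Boston.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Deheuvels, P., and D.M. Mason (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.*, **20**, 1248–1287.

Donoho, D.L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, **99**, 145–170.

Dümbgen, L., J.A. Wellner, and M. Wolff (2016). A law of the iterated logarithm for Grenander's estimator. *Stochastic Process. Appl.*, **126**, 3854–3864.

Finkelstein, H. (1971). The law of the iterated logarithm for empirical distributions. *Ann. Math. Statist.*, **42**, 607–615.

Hjort, N.L., and G. Fenstad (1992). On the last time and the number of times an estimator is more than ε from its target value. *Ann. Statist.*, **20**, 469–489.

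Koers, G., B. Szabó, and A. van der Vaart (2024). Linear methods for non-linear inverse problems. arXiv:2411.19797.

Korostelev, A.P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, **38**, 737–743.

Lions, J.-L., and E. Magenes (1972). *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I. Springer, Berlin.

Monard, F., R. Nickl, and G.P. Paternain (2021). Statistical guarantees for Bayesian uncertainty quantification in nonlinear inverse problems with Gaussian process priors. *Ann. Statist.*, **49**, 3255–3298.

Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probab. Theory Related Fields*, **138**, 411–449.

Nickl, R. (2020). Bernstein–von Mises theorems for statistical inverse problems I: Schrödinger equation. *J. Eur. Math. Soc.*, **22**, 2697–2750.

Nickl, R., S. van de Geer, and S. Wang (2020). Convergence rates for penalized least squares estimators in PDE constrained regression problems. *SIAM/ASA J. Uncertain. Quantif.*, **8**, 374–413.

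Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, **22**, 1679–1706.

Schmidt-Hieber, J., and P. Zamolodtchikov (2022). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003.

Seeley, R.T. (1967). Complex powers of an elliptic operator. *Proc. Sympos. Pure Math.*, **10**, 288–307.

Stein, E.M. (1993). *Harmonic Analysis.* Princeton University Press, Princeton.

Stout, W.F. (1974). *Almost Sure Convergence.* Academic Press, New York.

*Sup-norm convergence rates of nonparametric least squares estimators via local perturbations* (2026). Preprint, arXiv:2612.09358.

Yin, G., and B.G. Fitzpatrick (1992). On invariance principles for distributed parameter identification algorithms. *Informatica*, **3**, 98–118.
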